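\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ee}{\mathsf{E}}
\newcommand{\Pp}{\mathsf{P}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}

\title{How Small Can the Artificial Sample Be in Laplace Transform Tests for the Error Law?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hudecov\'a and Meintanis test the error law of a vector multiplicative error model by comparing the empirical Laplace transform of $T$ residuals with that of an artificial sample. We ask how many equally weighted artificial points are needed to approximate the null transform with error $o(T^{-1/2})$, and thus to reproduce the statistic that uses the exact transform. The weight function is fixed and belongs to a class containing all products of Gamma densities. For null laws with tails of type $\exp(-x^k)$, under a regularity condition on the joint tail, the smallest size is $T^{\theta_k+o(1)}$, where $\theta_k=\pi^{-1}\int_0^{\pi/2}\cos^k t\dd t$, in every fixed dimension. The exponent is $1/\pi$ for independent Gamma errors and for the multivariate Gamma law with a common additive component. For log-normal errors it is $1/2$. The lower bounds hold for every copula and every way of choosing the points. The upper bounds are existence results.
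\end{abstract}

\section{Introduction}

A vector multiplicative error model (vMEM) describes non-negative series, such as durations, volumes and realized volatilities, through a conditional mean and an error vector with unit mean. Forecast distributions depend on the law of that vector. Common specifications are built from Gamma, Weibull or log-normal margins \citep{ER,CEG06,CEG17}, and many of them have no explicit Laplace transform (LT).

\citet{HM} proposed two tests of such a specification. One compares the empirical LT of the $T$ residuals with the LT of the fitted null law. The other, following \citet{Fr} and \citet{CJMZ}, replaces the null LT by the empirical LT of an artificial sample of size $S$. In their simulations the second test remains the weaker one even after averaging over ten samples of size $T$. \citet{Ro} also finds that tests of this type need more artificial than real observations. These works draw the artificial points independently, but the statistician is free to place them anywhere.

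As far as we know, the best bound available for freely placed points comes from discrepancy theory. It gives an error of order $1/S$ up to logarithms \citep{ABN}, so that $T^{1/2+o(1)}$ points suffice. The same order is attained for other kernels by kernel thinning \citep{DM} and by the coresets of \citet{PT}, whose lower bound uses a worst-case target. For a fixed target, \citet{CFFM} obtain sharp equal-weight rates for power kernels and Ahlfors regular measures, which have bounded support. \citet{Ka} and \citet{GP} study equal-weight rules that integrate polynomials exactly. None of these results determines the rate for the LT of a given law with unbounded support.

This paper determines that rate under conditions on the tail. If the tail is of type $\exp(-x^k)$ and is regular in the sense of Section~\ref{sec:as}, the least error of $S$ points is $S^{-c_k+o(1)}$ and the required size is $T^{\theta_k+o(1)}$, where
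\begin{equation}\label{eq:ck}
c_k=\frac{\sqrt\pi\,\Gamma(k/2+1)}{\Gamma(k/2+1/2)},\qquad
\theta_k=\frac1{2c_k}=\frac1\pi\int_0^{\pi/2}\cos^k t\dd t .
\end{equation}
Since $c_k>1$ for $k>0$, this improves on $1/S$ by a power of $S$, and no further power can be gained. For the Gamma null simulated by \citet{HM}, the size is $T^{1/\pi+o(1)}$. For log-normal errors, which correspond to $k=0$, the exponent $1/2$ cannot be improved.

The proofs adapt three known ideas. The lower bound follows the two-step argument of \citet{Be} for equal-weight quadrature, also used by \citet{Ka} and \citet{GP}: one test function forces a node into a region of small mass, and another shows that this node is too heavy. Here Blaschke products take the place of polynomials. The upper bound uses a half-plane analogue of the restricted range inequalities of \citet{MS}, and then the design theorem of \citet{Ka}. The underlying theory of potentials in an external field, where integrals like \eqref{eq:ck} are familiar, is presented by \citet{ST}.

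Section~\ref{sec:model} states the problem. Section~\ref{sec:acc} gives the two bounds and the examples, and Section~\ref{sec:test} applies them to the test. Section~\ref{sec:concl} concludes. The proofs are in the Appendix.

\section{Considered model and the approximation problem}\label{sec:model}

Write $\R^d_+=[0,\infty)^d$ and $|x|=\sum_j|x_j|$. The observations satisfy $x_t=\mu_t\odot\eps_t$, $t=1,\dots,T$, where $\odot$ is the componentwise product, $\mu_t$ is the conditional mean, and the errors $\eps_t\in\R^d_+$ are independent and identically distributed with mean $\boldsymbol 1_d=(1,\dots,1)^\top$. The null hypothesis is that their law belongs to a family $\mathcal G=\{G_\varphi:\varphi\in\Phi\}$ of laws with mean $\boldsymbol 1_d$.

For a law $F$ on $\R^d_+$ and a weight function $W$, let
\[
L_F(u)=\int\e^{-u^\top x}\dd F(x),\qquad \|f\|_W^2=\int_{\R^d_+}f(u)^2W(u)\dd u .
\]
Let $\widehat L_T$ be the empirical LT of the residuals, $\widehat\varphi_T$ an estimator of $\varphi$, and $L_\varphi=L_{G_\varphi}$. An \emph{artificial sample} is a list of $S$ points of $\R^d_+$, not necessarily distinct. We identify it with its empirical measure $\nu$. The two statistics are
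\[
S_{T,W}=T\|\widehat L_T-L_{\widehat\varphi_T}\|_W^2,\qquad
\Psi^\circ_{T,W}=T\|\widehat L_T-L_\nu\|_W^2 .
\]
In the second one, \citet{HM} use the factor $TS/(T+S)$, which allows for the variance of a random sample. We use $T$ so that the statistics have the same scale. This does not affect a bootstrap $p$-value.

By the triangle inequality,
\begin{equation}\label{eq:tri}
\Bigl|\sqrt{\Psi^\circ_{T,W}}-\sqrt{S_{T,W}}\Bigr|\le\sqrt T\,\|L_\nu-L_{\widehat\varphi_T}\|_W .
\end{equation}
We therefore study
\[
e_S(G)=\inf\bigl\{\|L_\nu-L_G\|_W:\ \nu\text{ is an artificial sample of size }S\bigr\}
\]
and ask for which $S$ it is $o(T^{-1/2})$.

For independent draws from a non-degenerate $G$, the mean square error is a positive multiple of $1/S$, so they require $S/T\to\infty$. Theorem~1 of \citet{ABN} states that every probability measure on $[0,1]^d$ admits $S\ge2$ points with star discrepancy at most $C_d(\log S)^{d-1/2}/S$. Apply it after the change of variables $x_j\mapsto x_j/(1+x_j)$, replacing any infinite coordinates by large finite ones. Since $L_F(u)$ is the average of the distribution function of $F$ under the density $\prod_ju_j\e^{-u_jx_j}$, we obtain, for every $G$ and every integrable $W$,
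\begin{equation}\label{eq:abn}
e_S(G)\le C_d\|1\|_W\,(\log S)^{d-1/2}/S .
\end{equation}

\section{Accuracy of an artificial sample}\label{sec:acc}

\subsection{Asymptotics}\label{sec:as}

Let $\eps$ have law $G$, with $\Ee\eps=\boldsymbol 1_d$. In this section and in the Appendix, $\eps_j$ denotes its $j$th coordinate. We use the following assumptions.

\begin{itemize}
\item[A1] There are constants $a,b,b',C>0$ such that
\[
W(u)\ge C^{-1}\e^{-b|u|}\prod_{j=1}^d\min(u_j,1)^a,\qquad \int_{\R^d_+}\e^{b'|u|}W(u)\dd u<\infty .
\]
\item[A2] All moments of $G$ are finite. For some coordinate $j$ and some $k\ge0$, the function $H(x)=-\log\Pp(\eps_j>x)$ is finite and $H(\xi x)/H(x)\to\xi^k$ as $x\to\infty$, for every $\xi>0$.
\item[A3] There are $k,q_0>0$ and a continuous $Q:\R^d_+\to[0,\infty)$ such that $Q(\lambda x)\le\lambda^kQ(x)$ for $0\le\lambda\le1$, and $Q(x)\ge q_0$ for $|x|=1$. For every $\eta\in(0,1)$ there is $C_\eta\ge1$ such that
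\begin{equation}\label{eq:cube}
C_\eta^{-1}\ell^{C_\eta}\e^{-(1+\eta)Q(x)}\le G(I)\le C_\eta\e^{-(1-\eta)Q(x)}
\end{equation}
for every closed axis-parallel cube $I\subset\R^d_+$ of side $\ell\le1$ and every $x\in I$.
\end{itemize}

\begin{theorem}\label{th:low}
Let A1 and A2 hold and let $c>c_k$. For all sufficiently large $S$, every discrete law $\nu$ on $\R^d_+$ whose atoms all have mass at least $1/S$ satisfies
\[
\|L_\nu-L_G\|_W\ge S^{-c}.
\]
In particular, this holds for every artificial sample of size at most $S$.
\end{theorem}

Assumption A1 covers all products of Gamma densities, which are the weights used by \citet{HM}. Assumption A2 concerns the margins only, so Theorem~\ref{th:low} holds for every copula. Assumption A3 says roughly that $G$ has density $\e^{-Q}$, where $Q$ grows at least like a $k$th power along every ray. Under it the exponent $c_k$ is attained.

\begin{theorem}\label{th:up}
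Let A1 and A3 hold and let $c<c_k$. For every $S\ge S_0$ there is an artificial sample $\nu$ of size $S$, with mean exactly $\boldsymbol 1_d$, such that
\[
\|L_\nu-L_G\|_W\le S^{-c}.
\]
The number $S_0$ depends only on $c$, $d$, $W$ and the constants $k,q_0,C_\eta$ of A3.
\end{theorem}

Consequently,
\begin{equation}\label{eq:rate}
e_S(G)=S^{-c_k+o(1)}
\end{equation}
whenever A1 holds and A2 and A3 hold with the same $k$. By \eqref{eq:abn}, it also holds under A1 and A2 with $k=0$.

\begin{remark}
The restriction on the weights is essential. The proof of Theorem~\ref{th:up} reduces the problem to integrating polynomials of degree $(\log S)^{O(1)}$ exactly. By Carath\'eodory's theorem, $(\log S)^{O(1)}$ points with unequal weights then give the same accuracy. Theorem~\ref{th:low} shows that some of these weights must be polynomially small in $S$.
\end{remark}

\subsection{Error distributions}

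\begin{proposition}\label{pr:ex}
The following laws satisfy A2 and A3 with the stated $k$.
\begin{itemize}
\item[(i)] Margins with densities proportional to $x^{\alpha_j-1}\exp\{-(x/s_j)^{k_j}\}$, where $\alpha_j,s_j,k_j>0$, and a copula density bounded away from $0$ and $\infty$. Here $k=\min_jk_j$.
\item[(ii)] The multivariate Gamma law $\eps_j=(V_0+V_j)/\beta_j$, where $V_0,\dots,V_d$ are independent Gamma variables with unit rate and $\beta_j=\Ee(V_0+V_j)$. Here $k=1$.
\item[(iii)] Gamma margins and a Gaussian copula whose correlation matrix $\Sigma$ has an inverse with non-positive off-diagonal entries. Here $k=1$.
\end{itemize}
The constants in A3 are uniform over compact parameter sets within each class, where in (i) $k$ is the smallest exponent in the set. Log-normal margins with any copula satisfy A2 with $k=0$.
\end{proposition}

Case (i) includes independent Gamma and Weibull errors. For $d=2$, case (iii) allows every correlation in $[0,1)$. Table~\ref{tab} lists some values.

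\begin{table}[ht]
\centering
\caption{Least error and least size of the artificial sample under A1, up to factors $S^{o(1)}$ and $T^{o(1)}$, for the laws of Proposition~\ref{pr:ex}.}\label{tab}
\smallskip
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l|ccc}
\hline
Margins & $k$ & Error & Size\\
\hline
Log-normal & $0$ & $S^{-1}$ & $T^{1/2}$\\
Gamma & $1$ & $S^{-\pi/2}$ & $T^{1/\pi}$\\
Weibull, shape $2$ & $2$ & $S^{-2}$ & $T^{1/4}$\\
Weibull, shape $3$ & $3$ & $S^{-3\pi/4}$ & $T^{2/(3\pi)}$\\
\hline
\end{tabular}
\end{table}

\section{Test statistic based on a small artificial sample}\label{sec:test}

\begin{theorem}\label{th:test}
Let A1 hold.
\begin{itemize}
\item[(a)] Suppose that A3 holds with the same constants for all $G_\varphi$, $\varphi\in\Phi_0\subset\Phi$, or else put $k=0$ and $\Phi_0=\Phi$. Let $S\ge T^\theta$ for some $\theta>\theta_k$. There are $\zeta>0$ and artificial samples of size $S$, depending on the data only through $\widehat\varphi_T$, such that for all large $T$
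\[
\Bigl|\sqrt{\Psi^\circ_{T,W}}-\sqrt{S_{T,W}}\Bigr|\le T^{-\zeta}
\]
for every data set with $\widehat\varphi_T\in\Phi_0$.
\item[(b)] Suppose that the errors have law $G_{\varphi_0}$, that this law satisfies A2, and that $\sqrt T\|\widehat L_T-L_{\varphi_0}\|_W=O_\Pp(1)$. Let $S\le T^\theta$ for some $\theta<\theta_k$. Then $\Psi^\circ_{T,W}\to\infty$ in probability for every choice of the artificial sample, including random and data-dependent choices.
\end{itemize}
\end{theorem}

Part (a) needs no assumption on the dynamics, and it applies to each bootstrap replicate as well. If $\Pp(\widehat\varphi_T\in\Phi_0)\to1$, then any limit law of $S_{T,W}$, under the null or under local alternatives, is also the limit law of $\Psi^\circ_{T,W}$. The rate condition in (b) holds whenever $S_{T,W}$ and $\sqrt T\|L_{\widehat\varphi_T}-L_{\varphi_0}\|_W$ are bounded in probability, as in Theorem~1 of \citet{HM}.

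One might try to absorb the divergence in (b) into the critical value. The next result shows, in the case without estimated parameters, that this does not recover the test based on $S_{T,W}$.

\begin{proposition}\label{pr:power}
Let A1 hold, let $\mathcal G=\{G\}$ with $G$ satisfying A2, and let $\mu_t$ be known. Let $\nu_T$ be non-random artificial samples with mean $\boldsymbol 1_d$ and size at most $T^\theta$, where $\theta<\theta_k$. Suppose that both tests reject above non-random critical values, with null rejection probabilities bounded away from $0$ and $1$. Then there is a sequence of error laws against which the power of $S_{T,W}$ tends to $1$ and the power of $\Psi^\circ_{T,W}$ tends to $0$.
\end{proposition}

\section{Conclusion}\label{sec:concl}

Under A1 and for the error laws of Proposition~\ref{pr:ex}, the smallest artificial sample that approximates the null LT to within $o(T^{-1/2})$ has size $T^{\theta_k+o(1)}$. The exponent is set by the heaviest marginal tail. It does not depend on the dimension or on the tuning parameters of the weight.

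The results are asymptotic, and the factor $T^{o(1)}$ may matter at practical sample sizes. Theorem~\ref{th:up} does not supply an efficient way to find the points. We also do not determine how small $S$ can be if one recalibrates the test and asks only for the same power against contiguous alternatives.

\section*{Appendix: Proofs}

The letter $C$ denotes a constant that may change from line to line. Note that $c_k$ is continuous in $k$ and that $c_k\ge c_0=1$. With $a,b$ from A1, fix an integer $N\ge a+4$ and set
\[
\chi(z)=\prod_{j=1}^d(z_j+b+1)^{-N}.
\]

\begin{lemma}\label{lem:dual}
Let A1 hold. Let $f$ be analytic near $\{z\in\mathbb C^d:\Re z_j\ge-b\text{ for all }j\}$, with $|f(z)|\le\Lambda\prod_j|z_j+b+1|^2$ on that set. Then, for all laws $\nu,G$ on $\R^d_+$,
\[
\Bigl|\int f\chi\dd(\nu-G)\Bigr|\le C\Lambda\|L_\nu-L_G\|_W ,
\]
where $C$ does not depend on $f$, $\nu$ or $G$.
\end{lemma}

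\begin{proof}
For $u\in(0,\infty)^d$ let $p(u)=(2\pi\mathrm i)^{-d}\int f(z)\chi(z)\e^{u^\top z}\dd z$, the integral being over the lines $\Re z_j=-b$. Fubini's theorem and Cauchy's formula give $f(x)\chi(x)=\int\e^{-u^\top x}p(u)\dd u$ for $x\in\R^d_+$. Moving the $j$th line to $\Re z_j=-b+1/u_j$ gives
\[
|p(u)|\le C\Lambda\e^{-b|u|}\prod_j(1+1/u_j)^{3-N}\le C\Lambda\e^{-b|u|}\prod_j\min(u_j,1)^a .
\]
Hence $\int|p|^2/W\dd u\le C\Lambda^2$ by A1. Apply the Cauchy--Schwarz inequality to $\int(L_\nu-L_G)p\dd u$.
\end{proof}

\begin{lemma}\label{lem:B}
Let $l,\eta>0$. There is $s>0$ such that, for every sufficiently large real $n$, some rational function $B_n$ satisfies $|B_n(z)|\le1$ for $\Re z\ge-s$ and
\begin{align}
0\le B_n(\xi)&\le\exp\{-n(c_l-\xi^l-\eta)\},\qquad \xi\ge0,\label{eq:Bup}\\
B_n(\xi)&\ge\exp\{-n(c_l-1+\eta)\},\qquad \xi\ge1.\label{eq:Blow}
\end{align}
\end{lemma}

\begin{proof}
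Let $\omega(t)=(2/\pi)\arcsin\min(t,1)$ and define
\[
U(\xi)=c_l\int_0^1\omega(r/\xi)\,lr^{l-1}\dd r\quad(\xi>0),\qquad U(0)=c_l .
\]
This function is continuous. Integration by parts and \eqref{eq:ck} give
\[
c_l\int_0^\xi\{1-\omega(r/\xi)\}\,lr^{l-1}\dd r=c_l\,\xi^l\,\frac2\pi\int_0^1\frac{t^l\dd t}{\sqrt{1-t^2}}=\xi^l .
\]
Therefore $U(\xi)\ge c_l-\xi^l$ for all $\xi\ge0$, with equality on $[0,1]$.

We next use the identity
\[
\omega(t)=\frac2{\pi^2}\int_0^{\pi/2}\log\Bigl|\frac{1+t\sin y}{1-t\sin y}\Bigr|\frac{\dd y}{\sin y},\qquad t\ge0 .
\]
For $t<1$ the integral has derivative $\int_0^{\pi/2}2(1-t^2\sin^2y)^{-1}\dd y=\pi(1-t^2)^{-1/2}$, so it equals $\pi\arcsin t$. Without the modulus, this equality continues analytically to the upper half-plane. Taking real parts and letting $t$ approach $[1,\infty)$ proves the remaining case by dominated convergence.

Put $g(\xi,t)=\log|(\xi+t)/(\xi-t)|\ge0$. The identity shows that $U(\xi)=\int g(\xi,t)\dd\rho(t)$ for $\xi>0$, where $\rho$ is a positive measure on $(0,1]$ that is finite away from $0$.

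Let $\xi_0=c_l^{1/l}\ge1$. Choose $s>0$ with $|U(\xi+s)-U(\xi)|\le\eta/4$ on $[0,\xi_0]$. The continuous functions $\int_{[1/M,1]}\min\{M,g(\xi,t)\}\dd\rho(t)$ increase to $U$ as $M\to\infty$. By Dini's theorem the convergence is uniform on $[s,s+\xi_0]$. Fix a large $M>\log(1+2/s)$ and approximate $\rho$ weakly on $[1/M,1]$ by a finite sum $J^{-1}\sum_i\delta_{t_i}$. The truncated kernel is jointly continuous, so we can arrange that
\[
\Bigl|J^{-1}\sum_i\min\{M,g(\xi+s,t_i)\}-U(\xi)\Bigr|\le\eta/2,\qquad 0\le\xi\le\xi_0 .
\]

Let $R(z)=\prod_i(z+s-t_i)/(z+s+t_i)$. Then $|R|\le1$ for $\Re z\ge-s$, and $J^{-1}\log|R|\le-U+\eta/2$ on $[0,\xi_0]$. At $\xi=1$ the truncation is inactive, so $J^{-1}\log R(1)\ge1-c_l-\eta/2$. Moreover, $R$ is positive and nondecreasing on $[1,\infty)$. Thus $B_n=R^{2\lceil n/(2J)\rceil}$ has the required properties, since \eqref{eq:Bup} is trivial for $\xi>\xi_0$.
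\end{proof}

\begin{lemma}\label{lem:half}
Let $k,q,\delta>0$. Let $f$ be analytic near the half-plane $\Re z\ge0$, with $|f|\le1$ on it. If $|f(t)|\le\delta\exp(qt^k)$ for $0\le t\le1$, with equality at $t=1$, then $\delta\le\e^{-c_kq}$.
\end{lemma}

\begin{proof}
The function $F(w)=f(\sqrt{1+w^2})$ is analytic and bounded by $1$ for $\Re w>0$. It extends continuously to the imaginary axis, where $\log|F(\mathrm iy)/f(1)|\le h(y)$ with
\[
h(y)=\begin{cases}-q\{1-(1-y^2)^{k/2}\},&|y|\le1,\\ \log(1/\delta)-q,&|y|>1.\end{cases}
\]
The Poisson inequality gives, for real $w>0$,
\[
\log\Bigl|\frac{f(\sqrt{1+w^2})}{f(1)}\Bigr|\le\frac{2w}\pi\int_0^\infty\frac{h(y)}{w^2+y^2}\dd y .
\]
The left side is $O(w^2)$, because $f$ is analytic and nonzero at $1$. Divide by $w$ and let $w\downarrow0$. Since $h(y)=O(y^2)$ near $0$, dominated convergence yields
\[
\log(1/\delta)\ge q+q\int_0^1\frac{1-(1-y^2)^{k/2}}{y^2}\dd y=qk\int_0^1(1-y^2)^{k/2-1}\dd y=c_kq .
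\]
The first equality is an integration by parts and the second is a Beta integral.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:low}]
We may assume that A2 holds for $j=1$. Fix a small $\tau>0$ and put
\[
l=k+\tau,\qquad \bar c=c_l^{k/l},\qquad \sigma=1-(c_l-\bar c)-\tau,\qquad m=(1+\tau)c_l-\tau .
\]
Then $\bar c\le c_l\le m$. As $\tau\to0$, all three tend to $c_k$ and $\sigma\to1$. This includes the case $k=0$. Let $\eta>0$ be small in terms of $\tau$, and take $B_n$ from Lemma~\ref{lem:B}. The constants multiplying $\eta$ below do not depend on $\eta$.

Let $X=\inf\{x:H(x)\ge\sigma^{-1}\log S\}$, $n=H(X)$ and $Y=\e^{\eta n}$. Then $S\le\e^{\sigma n}$. By A2, as $S\to\infty$ we have $n\sim\sigma^{-1}\log S$ and
\begin{equation}\label{eq:tail}
\Pp(\eps_1>\xi X)=\exp\{-n\xi^k+o(n)\},\qquad \xi>0 .
\end{equation}
As all moments are finite, $\log X=o(n)$ and $\Pp(|\eps|>Y)=O(\e^{-rn})$ for every $r$. On $\R^d_+$ we have $0<\chi\le1$, and $\chi(x)\ge\e^{-C\eta n}$ if $|x|\le Y^2$. We distinguish two cases according to whether $\nu$ has an atom in
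\[
\mathcal A=\{x\in\R^d_+:x_1>X,\ |x|<Y^2\}.
\]

\emph{Case 1: $\nu(\mathcal A)>0$.} Let $\psi_1(x)=B_n(x_1/X)\chi(x)\ge0$. By \eqref{eq:Blow},
\[
\int\psi_1\dd\nu\ge S^{-1}\e^{-n(c_l-1+C\eta)}\ge\e^{-n(\bar c-\tau+C\eta)} .
\]
To bound $\int\psi_1\dd G$, split $[0,c_l^{1/l}]$ into finitely many intervals on each of which $\xi^l$ varies by at most $\eta$. By \eqref{eq:Bup}, the event that $\eps_1/X$ lies in the first interval contributes at most $\e^{-n(c_l-2\eta)}$. By \eqref{eq:Bup} and \eqref{eq:tail}, an interval with left endpoint $\xi>0$ contributes at most
\[
\exp\{-n(c_l-\xi^l+\xi^k-2\eta)+o(n)\}.
\]
The function $c_l-\xi^l+\xi^k$ is at least $c_l$ on $(0,1]$ and decreases to $\bar c$ on $[1,c_l^{1/l}]$. Since $B_n\le1$, the event $\eps_1/X>c_l^{1/l}$ contributes at most $\e^{-n\bar c+o(n)}$. Hence $\int\psi_1\dd G\le\e^{-n(\bar c-3\eta)}$.

For small $\eta$ and large $S$ it follows that $\int\psi_1\dd(\nu-G)\ge\e^{-n\bar c}$. Once $sX\ge b$, Lemma~\ref{lem:dual} applies with $\Lambda=1$ and gives
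\begin{equation}\label{eq:case1}
\|L_\nu-L_G\|_W\ge C^{-1}\e^{-n\bar c}.
\end{equation}

\emph{Case 2: $\nu(\mathcal A)=0$.} Let $X'=X/(1-\tau)$ and $n'=H(X')$, so that $n\le n'\sim(1-\tau)^{-k}n$. Put
\[
A(x)=x_1-X-Y^{-2}\Bigl(\sum_jx_j\Bigr)^2,\qquad \psi_2(x)=B_{(1+\tau)n'}(x_1/X')\,A(x)\chi(x).
\]
The polynomial $A$ is non-positive on $\R^d_+\setminus\mathcal A$, so $\int\psi_2\dd\nu\le0$. Also $|A(z)|\le CX\prod_j|z_j+b+1|^2$ when $\Re z_j\ge-b$ for all $j$. In particular $|A\chi|\le CX$ on $\R^d_+$.

Let $\xi_*=1-\tau/2$ and split $\int\psi_2\dd G$ into three parts.

On $\{x_1>\xi_*X',\ |x|\le Y\}$ we have $A\ge\tau X'/2-1\ge1$. The subset on which $x_1>X'$ has probability at least $\e^{-n'}/2$. By \eqref{eq:Blow} and the equality $(1+\tau)(c_l-1)+1=m$, this part is at least $\e^{-n'(m+C\eta)}$.

On $\{x_1\le\xi_*X',\ |x|\le Y\}$ we use a partition as in Case~1. For $0<\xi\le\xi_*$ we have $\xi^k\ge\xi^l$, and for $0\le\xi\le\xi_*$,
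\[
(1+\tau)(c_l-\xi^l)+\xi^l\ge m+\tau(1-\xi_*^l).
\]
So the absolute value of this part is at most $CX\exp[-n'\{m+\tau(1-\xi_*^l)-C\eta\}]$.

On $\{|x|>Y\}$ the absolute value of the integral is at most $CX\,\Pp(|\eps|>Y)$.

For small $\eta$ the first part dominates the other two. Lemma~\ref{lem:dual} with $\Lambda=CX=\e^{o(n)}$ now gives, for large $S$,
\[
\|L_\nu-L_G\|_W\ge\e^{-n'(m+\tau)} .
\]
By \eqref{eq:case1}, this bound also holds in Case~1. Finally, $n'(m+\tau)/\log S\to(m+\tau)(1-\tau)^{-k}/\sigma$, which is less than $c$ when $\tau$ is small.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:up}]
Fix $\tau\in(0,1/2)$ with $c_k(1-\tau)/(1+2\tau)>c$. Put
\[
n=\frac{\log S}{1+2\tau},\qquad n'=(1+\tau)n,\qquad \Delta=\e^{-(1-\tau)c_kn}.
\]
It suffices to construct a sample with unit mean and error $O(\Delta)$. All bounds below, including the $o(n)$ terms, depend on $G$ only through the constants of A3.

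\emph{Step 1: preliminary bounds.} Let $K$ be the union of the closed unit lattice cubes in $\R^d_+$ that meet $\{Q\le n'\}$. That set is star-shaped about $0$, so $K$ is path-connected. By A3, $Q(x)\ge q_0|x|^k$ for $|x|\ge1$, so $K$ has diameter $n^{O(1)}$.

For a lattice cube $I$ let $Q_I=\max_IQ$. If $Q_I>n'$ and $2\eta<\tau$, then \eqref{eq:cube} gives
\[
\e^{(1-\tau)Q_I}G(I)\le C_\eta\e^{-(\tau-2\eta)n'}\e^{-\eta Q_I}.
\]
Summing over these cubes, and using that $\eta$ is arbitrary, we get
\begin{equation}\label{eq:out}
\int_{K^c}(1+|x|)\e^{(1-\tau)Q(x)}\dd G(x)\le\e^{-\tau n'+o(n)} .
\end{equation}

Consider the Hilbert space $\mathbb H=\R^{1+d}\oplus L^2(W)$ and the map $\phi(x)=(1,x,u\mapsto\e^{-u^\top x})$. For $v\in\mathbb H$ with $\|v\|\le1$, let $\psi_v(x)=\langle v,\phi(x)\rangle$. By A1, $\psi_v$ extends analytically to $\Re z_j>-b'/2$. With $C_1=1+\|1\|_W$, we have $|\psi_v(z)|\le C_1(1+|z|)$ when all $\Re z_j\ge0$.

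In the integral defining $\psi_v$, discard the region $|u|>Cn$. By A1 and the Cauchy--Schwarz inequality this costs at most $\Delta/2$ if $C$ is large. On the remaining region $u^\top x\le n^{O(1)}$ for $x\in K$. Taylor expansion of the exponential therefore gives a polynomial $P_v$ of degree at most $D=n^{O(1)}$, with $D\ge1$ independent of $v$, such that
\begin{equation}\label{eq:poly}
\sup_K|\psi_v-P_v|\le\Delta .
\end{equation}

Now let $I$ be a unit lattice cube containing a point $x$ with $Q(x)\le n'$. Comparing the two sides of \eqref{eq:cube} shows that $Q\le Q(x)+o(n)$ on $I$. If $P$ has degree at most $D$, Markov's polynomial inequality bounds each of its first partial derivatives on $I$ by $2D^2\sup_I|P|$. Hence $|P|\ge\frac12\sup_I|P|$ on a subcube of side $1/(4dD^2)$. By \eqref{eq:cube},
\begin{equation}\label{eq:nik}
\sup_I|P|\le\e^{Q(x)+o(n)}\int_I|P|\dd G .
\end{equation}

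\emph{Step 2: a restricted range inequality.} We claim that, for large $n$ and all $\|v\|\le1$,
\begin{equation}\label{eq:rr}
\int_{K^c}|\psi_v|\dd G\le\frac12\int_K|\psi_v|\dd G+\Delta .
\end{equation}
The continuous function $|\psi_v(x)|(1+|x|)^{-1}\e^{-(1-\tau)Q(x)}$ vanishes at infinity. Let $\delta$ be its maximum on $\R^d_+$, attained at $x^*$. We may assume that $\delta>0$. By \eqref{eq:out}, the left side of \eqref{eq:rr} is at most $\delta\e^{-\tau n'+o(n)}$.

Suppose first that $Q(x^*)\ge n$, and let
\[
f(z)=\frac{\psi_v(zx^*)}{2C_1(1+z|x^*|)},\qquad q=(1-\tau)Q(x^*).
\]
Then $|f|\le1$ for $\Re z\ge0$. Since $Q(tx^*)\le t^kQ(x^*)$, we have $|f(t)|\le(2C_1)^{-1}\delta\exp(qt^k)$ on $[0,1]$, with equality at $t=1$. Lemma~\ref{lem:half} gives $\delta\le2C_1\Delta$, and \eqref{eq:rr} follows.

Suppose next that $Q(x^*)<n$. Apply \eqref{eq:poly} and \eqref{eq:nik} on a lattice cube containing $x^*$, and multiply by $\e^{-(1-\tau)Q(x^*)}$. This gives
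\[
\delta\le\e^{\tau n+o(n)}\Bigl(\int_K|\psi_v|\dd G+2\Delta\Bigr).
\]
As $\tau n'-\tau n=\tau^2n$, inequality \eqref{eq:rr} follows again.

\emph{Step 3: moving the tail into $K$.} The convex set $\mathcal C=\{\int_K\phi h\dd G:|h|\le1/2\}\subset\mathbb H$ has support function $v\mapsto\frac12\int_K|\psi_v|\dd G$. The distance from $\int_{K^c}\phi\dd G$ to $\mathcal C$ is therefore
\[
\sup_{\|v\|\le1}\Bigl(\int_{K^c}\psi_v\dd G-\frac12\int_K|\psi_v|\dd G\Bigr)\le\Delta .
\]
So some measurable $h$ with $|h|\le1/2$ satisfies $\|\int_K\phi\,(1+h)\dd G-\int\phi\dd G\|\le2\Delta$. The first coordinate of $\phi$ shows that $(1+h)G$ has mass $1+O(\Delta)$ on $K$. After normalization we obtain a probability measure $G_K$ on $K$ with
\[
G_K\ge G/3\ \text{ on }K,\qquad \Bigl\|\int\phi\dd(G_K-G)\Bigr\|\le C\Delta .
\]

\emph{Step 4: equal weights.} We use Theorem~4 of \citet{Ka}, which reads as follows. Take a Borel probability measure on a path-connected space and a space $\mathcal V$ of bounded continuous functions with mean zero, of finite dimension $M>0$. Put $\kappa=\sup_{P\in\mathcal V\setminus\{0\}}\sup P/|\inf P|$. Then for every integer $S>(M-1)(\kappa+1)$ there are $S$ points over which every $P\in\mathcal V$ has average zero.

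Apply this to $G_K$ on $K$ and to the polynomials of degree at most $D$ with $G_K$-mean zero. Here $M\le(D+1)^d$. For such a polynomial, \eqref{eq:nik} gives
\[
\sup_KP\le\e^{n'+o(n)}\int|P|\dd G_K\le2\e^{n'+o(n)}\bigl|\inf_KP\bigr| .
\]
Since $S=\e^{n'+\tau n}$, the theorem applies for large $S$. It provides a sample $\nu$ of size $S$ that integrates all polynomials of degree at most $D$ exactly as $G_K$ does. By \eqref{eq:poly} and Step~3, $\|\int\phi\dd(\nu-G)\|\le C\Delta$.

Thus $\|L_\nu-L_G\|_W\le C\Delta$, and the coordinate means of $\nu$ are $m_j=1+O(\Delta)$. Divide the $j$th coordinate of every point by $m_j$. Since $|x_j\,\partial\e^{-u^\top x}/\partial x_j|\le1$, this changes $L_\nu$ by at most $\sum_j|\log m_j|=O(\Delta)$, uniformly in $u$. The new sample has mean $\boldsymbol 1_d$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:ex}]
All these laws have finite moments of every order. The function $-\log\Pp(\eps_j>x)$ is asymptotic to a multiple of $x^{k_j}$ in (i), of $x$ in (ii) and (iii), and of $\log^2x$ in the log-normal case. This gives A2.

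Each $Q$ below has the scaling and positivity properties in A3. It also satisfies $Q(y)\le(1+\eta)Q(x)+C_\eta$ when $x$ and $y$ lie in a common unit cube. It is therefore enough to prove each bound in \eqref{eq:cube} with $Q$ evaluated at some point of $I$. Powers of $1+|x|$ can be absorbed into $C_\eta\e^{\eta Q(x)}$. Let $I'$ be the subcube of side $\ell/2$ at the upper corner of $I$, so that $x_j\ge\ell/2$ on $I'$.

(i) Take $Q(x)=\sum_j(x_j/s_j)^{k_j}$. The density is within constant factors of $\e^{-Q(x)}\prod_jx_j^{\alpha_j-1}$. Integrate over $I$ for the upper bound and over $I'$ for the lower bound.

(ii) Take
\[
Q(x)=\min\bigl\{|v|:v\in\R^{d+1}_+,\ v_0+v_j=\beta_jx_j\text{ for all }j\bigr\}=\sum_j\beta_jx_j-(d-1)\min_j\beta_jx_j .
\]
With $V=(V_0,\dots,V_d)$ we have $G(I)\le\Pp(|V|\ge\min_IQ)$. As $|V|$ is Gamma with unit rate, the upper bound follows. Let $v$ attain the minimum at the lower corner of $I$. For large $C$, the event $V\in v+[0,\ell/C]^{d+1}$ implies $\eps\in I$. The estimate in (i), applied to $V$, gives the lower bound.

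(iii) Let $\beta_j$ be the rates, $v_j=\sqrt{2\beta_jx_j}$ and $Q(x)=\frac12v^\top\Sigma^{-1}v$. Let $z_j(x_j)$ be the normal score of $x_j$ under the $j$th margin. The usual tail estimates for the Gamma and normal laws give
\[
|z_j^+-v_j|\le\eta v_j+C_\eta,\qquad (z_j^-)^2\le C\log(2+1/x_j),\qquad z_j'\ge C^{-1}\min(x_j,1/x_j)^C .
\]
The sign condition on $\Sigma^{-1}$ implies $z^\top\Sigma^{-1}z\ge(z^+)^\top\Sigma^{-1}z^+$. Hence, for every $\eta>0$,
\[
(1-\eta)Q(x)-C_\eta\le\tfrac12z^\top\Sigma^{-1}z\le(1+\eta)Q(x)+C_\eta\sum_j\log(2+1/x_j).
\]
Under $G$ the variable $z^\top\Sigma^{-1}z$ is $\chi^2_d$, so the left inequality gives the upper bound. The density of $G$ is a constant times $\exp(-\frac12z^\top\Sigma^{-1}z)\prod_jz_j'$. Integrating it over $I'$ gives the lower bound.

All the estimates used are uniform over compact parameter sets.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:test}]
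(a) Choose $c<c_k$ with $\zeta=c\theta-1/2>0$. Use Theorem~\ref{th:up}, or \eqref{eq:abn} if $k=0$. For large $T$ and every $\varphi\in\Phi_0$, there is a sample of size $S$ with $\|L_\nu-L_\varphi\|_W<S^{-c}$. Taking the first such sample from a fixed countable dense list makes the choice measurable. Now apply \eqref{eq:tri}.

(b) We may assume that $\theta>0$. Choose $c>c_k$ with $c\theta<1/2$. By Theorem~\ref{th:low}, simultaneously for all samples of size at most $T^\theta$,
\[
\sqrt{\Psi^\circ_{T,W}}\ge\sqrt T\|L_\nu-L_{\varphi_0}\|_W-\sqrt T\|\widehat L_T-L_{\varphi_0}\|_W\ge T^{1/2-c\theta}-O_\Pp(1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:power}]
By Theorem~\ref{th:low}, $r_T=\sqrt T\|L_{\nu_T}-L_G\|_W\to\infty$. The residuals equal the errors, so $T\,\Ee\|\widehat L_T-L_F\|_W^2\le\|1\|_W^2$ under any error law $F$. Under $G$, the square roots of $S_{T,W}$ and $\Psi^\circ_{T,W}$ are therefore $O_\Pp(1)$ and $r_T+O_\Pp(1)$. On this scale the critical values are $O(1)$ and $r_T+O(1)$.

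The measure $\nu_T$ has mean $\boldsymbol 1_d$, so it is itself an error law. Under it the two square roots are $r_T+O_\Pp(1)$ and $O_\Pp(1)$, respectively. The claim follows.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Aistleitner et~al.(2018)]{ABN}
Aistleitner C, Bilyk D, Nikolov A (2018) Tusn\'ady's problem, the transference principle, and non-uniform QMC sampling. In: Monte Carlo and Quasi-Monte Carlo Methods 2016. Springer. arXiv:1703.06127

\bibitem[Bernstein(1937)]{Be}
Bernstein SN (1937) Sur les formules de quadrature de Cotes et Tchebycheff. C R (Doklady) Acad Sci URSS 14

\bibitem[Chen et~al.(2022)]{CJMZ}
Chen F, Jim\'enez-Gamero MD, Meintanis S, Zhu L (2022) A general Monte Carlo method for multivariate goodness-of-fit testing applied to elliptical families. Comput Stat Data Anal 175

\bibitem[Cipollini et~al.(2006)]{CEG06}
Cipollini F, Engle RF, Gallo GM (2006) Vector multiplicative error models: representation and inference. NBER Working Paper 12690

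\bibitem[Cipollini et~al.(2017)]{CEG17}
Cipollini F, Engle RF, Gallo GM (2017) Copula-based vMEM specifications versus alternatives: the case of trading activity. Econometrics 5(2)

\bibitem[Colasanto et~al.(2026)]{CFFM}
Colasanto F, Focardi M, Fornasier M, Mattesini F (2026) Sharp rates of MMD empirical estimation with power kernels. arXiv:2605.18497

\bibitem[Dwivedi and Mackey(2024)]{DM}
Dwivedi R, Mackey L (2024) Kernel thinning. J Mach Learn Res 25

\bibitem[Engle and Russell(1998)]{ER}
Engle RF, Russell JR (1998) Autoregressive conditional duration: a new model for irregularly spaced transaction data. Econometrica 66:1127--1162

\bibitem[Friedman(2003)]{Fr}
Friedman JH (2003) On multivariate goodness-of-fit and two-sample testing. In: Proceedings of PHYSTAT2003, SLAC

\bibitem[Gilboa and Peled(2017)]{GP}
Gilboa S, Peled R (2017) Chebyshev-type quadratures for doubling weights. Constr Approx 45. arXiv:1507.01505

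\bibitem[Hudecov\'a and Meintanis(2025)]{HM}
Hudecov\'a \v S, Meintanis SG (2025) Specification tests for the error-law in vector multiplicative errors models. arXiv:2509.06732

\bibitem[Kane(2015)]{Ka}
Kane DM (2015) Small designs for path-connected spaces and path-connected homogeneous spaces. Trans Amer Math Soc 367. arXiv:1112.4900

\bibitem[Mhaskar and Saff(1985)]{MS}
Mhaskar HN, Saff EB (1985) Where does the sup norm of a weighted polynomial live? Constr Approx 1:71--91

\bibitem[Phillips and Tai(2020)]{PT}
Phillips JM, Tai WM (2020) Near-optimal coresets of kernel density estimates. Discrete Comput Geom 63

\bibitem[Rolke(2026)]{Ro}
Rolke W (2026) Power studies for two-sample and goodness-of-fit methods for multivariate data. arXiv:2605.12089

\bibitem[Saff and Totik(1997)]{ST}
Saff EB, Totik V (1997) Logarithmic Potentials with External Fields. Springer

\end{thebibliography}

\end{document}
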